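\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Sphere Inversion framework for Quadratic Order Reduction:\\ when $k$ linear coordinates can replace nearly $k^2$ modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic manifolds are used in reduced-order modelling in the expectation that $k$ latent coordinates can do the work of about $k^2$ linear modes. We examine this expectation for states in a Hilbert space. With an affine encoder it can fail completely. If the data distribution is symmetric under a change of sign, every quadratic decoder has at least half the mean-square error of the best $2k+1$ linear modes, even when the latent state is projected onto a sphere. If the data carry an independent amplitude, uniform on $[1,2]$, no fixed polynomial degree improves the linear rate.

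We then show that one division removes these obstructions. Let $S$ be any set whose tensor squares span at most $R$ dimensions, for instance a set of $R$ snapshots. We construct a random linear encoder with $k\le 60\sqrt{R\log(8R)}$ coordinates and a rational decoder whose expected squared error at every state $x$ is at most $18\dist(x,S)^2$. The decoder is quadratic apart from the inversion of three coordinates in the unit sphere. We also treat every degree $p$, using a selection among rational decoders and with an arbitrarily small loss in the exponent, and we give an upper bound for polynomial Kolmogorov widths. For an advected square wave and a Burgers shock, the root-mean-square rate improves from $k^{-1/2}$ to $k^{-1}\sqrt{\log k}$, which is optimal for our decoders up to the logarithm. All error bounds concern the reconstruction of states, and not the learning of the latent dynamics.
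\end{abstract}

\section{Introduction}
This paper studies how accurately the state of a large dynamical system can be recovered from a few coordinates by a decoder of low degree. The question arises in every forecasting method that evolves a latent state and then maps it back to the physical space. If the latent forecast is exact, the reconstruction error is the whole error. For linear methods such as Proper Orthogonal Decomposition (POD), it is bounded below by the Kolmogorov width $d_k$, which can decay as slowly as $k^{-1/2}$ for transport and wave problems \cite{OR,GU}.

Quadratic manifolds \cite{JTRR,BF,GWW} are a widely used response to this barrier; see the survey \cite{HPU}. A quadratic decoder in $k$ variables involves about $k^2/2$ spatial modes, and Barnett and Farhat \cite{BF} report that a quadratic model of dimension about $\sqrt n$ typically matches a linear model of dimension $n$. In data-driven versions the encoder is usually affine, and it is chosen by POD \cite{GWW}, greedily \cite{SP} or by optimisation \cite{PCGM}. Our starting point is the Quadratically Reduced Gaussian Process Ordinary Differential Equation (QGPRODE) model of Padula, Girfoglio and Rozza \cite{PGR}. They project an affine code radially onto the unit sphere, decode it quadratically, and learn the latent dynamics with a Gaussian Process. They motivate the reduction by Whitney's theorem and a Taylor expansion, without bounding its residual.

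The theory of this square-root law is limited. Buchfink, Glas and Haasdonk \cite{BGH} proved that the best error of a degree-$p$ manifold of dimension $k$ lies between $d_{\binom{k+p}{p}}$ and $d_k$. They asked how sharp the lower bound is, and which algorithms could approach it. Cohen, Farhat, Maday and Somacal \cite{CFMS} studied the recovery of the discarded POD coefficients from the leading ones, and Aghili, Ballout, Maday and Prud'homme \cite{ABMP} justified quadratic recovery near a reference state. Compositions of polynomials \cite{BNS} and rational quadratic manifolds \cite{KSCPH} have been proposed as richer decoders. To our knowledge, the square-root law has not been proved for a linear encoder and a decoder of fixed degree on any general class of data.

The sphere projection of \cite{PGR} suggests asking whether a simple normalisation of a linear code can change what a quadratic decoder is able to represent. We show that radial projection is not enough, whereas the inversion $u\mapsto u/\|u\|^2$ of three coordinates is. Our benchmark is the distance from the data to a set $S$ whose $p$-th tensor powers span at most $R$ dimensions. This covers approximation by nets, by local bases, and by splines or polynomials in a fixed number of parameters. The results are the following.
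\begin{itemize}
\item With an unrestricted encoder and a compact set of states, degree-$p$ manifolds of dimension about $pR^{1/p}$ are at least as accurate as $S$ (Theorem \ref{thm:width}). The lower bound of \cite{BGH} therefore gives the exact algebraic rate whenever such sets attain the rate of the linear widths.
\item With an affine encoder, a sign symmetry or a free amplitude prevents any gain in rate for a quadratic decoder, with or without sphere projection. Without the projection, a free amplitude does so in every fixed degree (Theorem \ref{thm:obs}).
\item With a linear encoder of dimension $O(\sqrt{R\log R})$ and one sphere inversion, the benchmark for $p=2$ is attained in mean square, up to an absolute constant, for every data distribution with a finite second moment (Theorem \ref{thm:main}). This is our main result.
\item With a linear encoder and a selection among rational decoders of degree $p$, a benchmark rate $R^{-\alpha}$ gives the root-mean-square rate $k^{-p\alpha+\delta}$ for every $\delta>0$ (Theorem \ref{thm:p}).
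\end{itemize}

Several ingredients come from earlier work. Theorem \ref{thm:width} rests on an observation of Flanders on spaces of matrices \cite{Fl}. Our balancing step is a constrained version of the log-determinant argument behind the Forster transform and operator scaling \cite{Fo,Gu}. We use the matrix Laplace transform method of Ahlswede and Winter \cite{AW}, and our error bound is of the instance-optimal type studied in \cite{CDD}. A related square-root saving occurs in learning structured matrices from matrix--vector products \cite{Am}. An example in which exact recovery is possible with rational but not polynomial decoders appears in \cite{So}.

Section 2 presents the models and states the theorems. Section 3 derives rates for specific systems, and Section 4 draws conclusions. The proofs are in the appendices. Table \ref{tab:not} collects the notation.

\begin{table}[ht]
\centering
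\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$H$, $B$ & Real separable Hilbert space, and a compact set of states in it\\
$\mu$, $\bar E$ & Data distribution on $H$, and the average with respect to it\\
$\EE$ & Expectation over the random construction of a model\\
$F$, $D$, $k$ & Encoder, decoder and latent dimension\\
$d_n$, $d^{\otimes}_{k,p}$ & Linear and polynomial Kolmogorov widths\\
$h_p(S)$, $\omega_{R,p}$ & Hilbert function of $S$, and the associated width\\
$\tau(\cS)$ & $\sum_a M_aM_a^\top$, for an orthonormal basis $(M_a)$ of a matrix space $\cS$\\
$\|\cdot\|_{\rm F}$, $\preceq$ & Frobenius norm and positive semidefinite order\\
\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab:not}
\end{table}

\section{Methodology}
Let $\mu$ be a Borel probability measure on $H$ with $\bar E[\|x\|^2]<\infty$. It may be a quadrature rule on the snapshots of a trajectory, an invariant measure, or the law of a parametric solution. A model consists of an encoder $F:H\to\R^k$ and a decoder $D:\R^k\to H$, and its error is $\bar E[\|x-D(Fx)\|^2]^{1/2}$. Linear and affine maps are always continuous. We look for models with
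\begin{itemize}
\item a linear encoder;
\item an explicit decoder of fixed degree;
\item an a priori error bound that does not depend on the dimension of $H$.
\end{itemize}

The linear widths are
\[
d_n(\mu)=\inf_{\dim Y\le n}\bar E[\dist(x,Y)^2]^{1/2},\qquad d_n(B)=\inf_{\dim Y\le n}\,\sup_{x\in B}\dist(x,Y),
\]
where $Y$ ranges over linear subspaces. A square-root law cannot be stated in terms of these alone. Indeed, the standard Gaussian measure on $\R^R$ has $d_R=0$, but every model with a linear encoder has squared error at least $R-k$. We therefore use a width that detects quadratic and higher relations between the coordinates.

\begin{definition}
For a nonempty set $S\subset H$, let $h_p(S)=\dim\spn\{s^{\otimes p}:s\in S\}$. For an integer $R\ge1$, let
\[
\omega_{R,p}(\mu)=\inf_{h_p(S)\le R}\bar E[\dist(x,S)^2]^{1/2},\qquad
\omega_{R,p}(B)=\inf_{h_p(S)\le R}\,\sup_{x\in B}\dist(x,S).
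\]
\end{definition}

The number $h_p(S)$ is the Hilbert function of $S$, that is, the dimension of the space of homogeneous polynomials of degree $p$ restricted to $S$. Independent vectors have independent tensor powers. Hence $\dim\spn S\le h_p(S)$ and $d_R\le\omega_{R,p}$. In the other direction, counting monomials gives:
\begin{itemize}
\item $h_p(S)\le N$ if $S$ consists of $N$ points, or of $N$ lines through the origin;
\item $h_p(S)\le N\binom{n+p-1}{p}$ if $S$ is a union of $N$ subspaces of dimension $n$;
\item $h_p(S)\le N\binom{pq+d}{d}\le p^dN\binom{q+d}{d}$ if $S$ is the image of a piecewise polynomial map in $d$ variables, with $N$ pieces of degree at most $q$.
\end{itemize}
Thus a bound for $d_R$ obtained from nets, or from piecewise polynomials in $d$ parameters, also holds for $\omega_{CR,p}$ with $C\le p^d$.

\subsection{Polynomial models}
The polynomial Kolmogorov width of \cite{BGH} is
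\[
d^{\otimes}_{k,p}(B)=\inf_{\deg D\le p}\ \sup_{x\in B}\ \inf_{z\in\R^k}\|x-D(z)\|,
\]
where $D:\R^k\to H$ is a polynomial map. It places no restriction on the encoder.

\begin{theorem}\label{thm:width}
Let $B$ be compact, $p\ge1$, $n\ge2$ and $k=pn$. Then
\[
d_{\binom{k+p}{p}}(B)\le d^{\otimes}_{k,p}(B)\le\omega_{n^p-1,\,p}(B).
\]
\end{theorem}

The lower bound is due to \cite{BGH}. The upper bound shows that accurate polynomial manifolds exist. The next theorem shows that affine encoders may be unable to use them.

\begin{theorem}\label{thm:obs}
Let $F:H\to\R^k$ be affine and let $D:\R^k\to H$ be a polynomial map. Below, $c>0$ is an absolute constant.
\begin{enumerate}
\item Suppose that $\mu$ is invariant under $x\mapsto-x$ and that $\deg D\le2$. Then, for every Borel function $w:H\to\R$,
\[
\bar E\big[\|x-D(w(x)Fx)\|^2\big]\ge\tfrac12\,d_{2k+1}(\mu)^2.
\]
\item Suppose that $\mu$ is the law of $a\xi$, where $a$ is uniform on $[1,2]$ and independent of $\xi\in H$. If $\deg D\le p$ with $p\ge1$, then
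\[
\bar E\big[\|x-D(Fx)\|^2\big]\ge c^p\,d_k(\mu)^2.
\]
\item For $\mu$ as in point 2, if $\deg D\le2$ and $Fx\ne0$ almost surely, then
\[
\bar E\big[\|x-D(Fx/\|Fx\|)\|^2\big]\ge c\,d_{2k+1}(\mu)^2.
\]
\end{enumerate}
\end{theorem}

The reduction in QGPRODE has the form $x\mapsto D(Fx/\|Fx\|)$. Points 1 and 3 therefore apply to it, however its matrices are trained. Theorems \ref{thm:width} and \ref{thm:obs} are proved in Appendix A.

\subsection{The sphere inversion model}
\begin{definition}
A Sphere Inversion Quadratic (SIQ) model consists of a linear encoder $z=Fx\in\R^k$, with $k\ge3$, and a decoder
\begin{equation}\label{eq:siq}
D(z)=W_0z+\sum_{j=1}^{3}\frac{z_j}{z_1^2+z_2^2+z_3^2}\,W_j(z\otimes z),
\end{equation}
where the $W_j$ are linear maps into $H$. Throughout the paper, a quotient with zero denominator is set to zero. We write $e_k(\mu)$ for the infimum of the errors of SIQ models of latent dimension at most $k$.
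\end{definition}

The decoder \eqref{eq:siq} is rational. It satisfies $D(tz)=tD(z)$ for all real $t$, so it respects both signs and amplitudes. Like a quadratic decoder, it involves $O(k^2)$ spatial modes and is linear in its unknown coefficients. The following assumption is needed only where it is mentioned.

\begin{assumption}\label{ass:dim}
The compact set $B$ lies in the unit ball of $H$. For some $d>0$ and $C_0\ge1$, and for every $0<\rho\le1$, it is covered by at most $(C_0/\rho)^d$ balls of radius $\rho$ centred in $B$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $S\subset H$ be nonempty, with $h_2(S)\le R$ and $R\ge1$.
\begin{enumerate}
\item There is a random SIQ model, whose law depends only on $S$ and $R$, such that $k\le60\sqrt{R\log(8R)}$ and
\begin{equation}\label{eq:main}
\EE\|x-D(Fx)\|^2\le18\dist(x,S)^2\qquad\text{for every }x\in H.
\end{equation}
\item For every $\mu$ with a finite second moment and every $k\ge60\sqrt{R\log(8R)}$,
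\[
d_{4k^2}(\mu)\le e_k(\mu)\le\sqrt{18}\;\omega_{R,2}(\mu).
\]
\item Let Assumption \ref{ass:dim} hold, and let $\dist(x,S)\le\varepsilon$ on $B$, where $0<\varepsilon\le1/2$. There are $J\le C_1\log(R/\varepsilon)$, a linear encoder with $k\le C(\sqrt{R\log(8R)}+J)$, and a decoder
\[
D(z)=W_0z+\sum_{j=1}^{J}\frac{z_j}{z_1^2+\dots+z_J^2+\varepsilon^2}\,W_j(z\otimes z)
\]
such that $\sup_{x\in B}\|x-D(Fx)\|\le C\varepsilon$. Here $C$ is absolute and $C_1$ depends only on $d$ and $C_0$.
\end{enumerate}
\end{theorem}

The dimension in point 1 is optimal up to a factor $O(\sqrt{\log R})$, whatever the form of the decoder. For $S=\R^n$ we have $h_2(S)\le n^2$, and \eqref{eq:main} forces $k\ge n$.

The construction first applies a contraction $A$ that differs from the identity in only a few directions. Those directions are measured directly. The matrix $A$ is chosen so that, for $y=Ax$, the matrix $yy^\top$ can be estimated linearly from the outer product of two short random sketches of $y$. Finally, if $u=G_0y$ is nonzero, then
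\begin{equation}\label{eq:root}
y=(yy^\top)\,G_0^\top\frac{u}{\|u\|^2}.
\end{equation}
We take $u\in\R^3$ because three is the smallest dimension in which a Gaussian vector has $\EE\|u\|^{-2}<\infty$. Algorithm \ref{alg} lists the steps, and the proof is in Appendix B.

\begin{algorithm}[ht]
\caption{SIQ training}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} weighted snapshots, and a set $S$ with $h_2(S)\le R$, for example $R$ of the snapshots.
\State Project onto $\spn S\cong\R^m$ and set $n=\lceil18\sqrt{R\log(8R)}\,\rceil$. If $n\ge R$, return this linear model.
\State Set $\cS=\spn\{ss^\top:s\in S\}$. Take $A$ from Proposition \ref{prop:bal}, point 2, with $\kappa=R/n$.
\State Let the columns of $V$ be an orthonormal basis of $\ran(I-A)$.
\State Draw $G_1,G_2\in\R^{n\times m}$ with independent $N(0,1/n)$ entries, repeating until \eqref{eq:emb} holds.
\State Draw $G_0\in\R^{3\times m}$ with independent $N(0,1)$ entries.
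\State Set $Fx=(G_0Ax,\ G_1Ax,\ G_2Ax,\ V^\top x)$.
\State \textbf{Return} $F$ and the decoder \eqref{eq:dec}. Alternatively, fit \eqref{eq:siq} by linear least squares, which cannot increase the training error.
\end{algorithmic}
\end{algorithm}

The inversion can be moved into the encoder. This gives the representation sought in \cite{PGR}, with a spherical latent state and a quadratic decoder, together with a bound on its residual.

\begin{corollary}\label{cor:sphere}
Let Assumption \ref{ass:dim} hold and let $\mu(B)=1$. For all large $k$ there are an injective map $Z:B\to\mathbb S^k$, which is a smooth function of at most $k$ linear measurements, and linear maps $W_1,W_2$ such that
\[
\bar E\big[\|x-W_1Z(x)-W_2(Z(x)\otimes Z(x))\|^2\big]^{1/2}\le C\Big(\frac{\log k}{k^2}\Big)^{1/d}.
\]
The constant $C$ and the threshold for $k$ depend only on $d$ and $C_0$.
\end{corollary}

Since $Z$ is a homeomorphism onto its image, any continuous semiflow on $B$ induces an autonomous continuous semiflow on $Z(B)$. We do not claim that the latter is generated by a Lipschitz vector field.

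\subsection{Models of higher degree}
\begin{definition}
A rational selection model of degree $p$ with $J$ candidates has a linear encoder $F=(F',F'')$ and candidates $\hat x_j=P_j(F'x)/q_j(F'x)$, for $1\le j\le J$. Here $P_j$ is an $H$-valued polynomial of degree at most $p$, and $q_j$ is a real polynomial of degree at most $p-1$. The decoder returns the first candidate $\hat x_j$ that minimises $\|F''x-F''\hat x_j\|$.
\end{definition}

\begin{theorem}\label{thm:p}
Let $p\ge2$ and $0<\delta<1$. There is $C=C(p,\delta)$ with the following property. Let $\sigma^2=\bar E[\|x\|^2]<\infty$, let $S$ be nonempty with $h_p(S)\le R$ and $R\ge1$, and let $t\ge1$ be an integer. Then some rational selection model of degree $p$ satisfies $k\le C\,t\,R^{1/p}\log^C(8R)$, $J\le Ct$, and
\[
\bar E\big[\|x-D(Fx)\|^2\big]\le C\sigma^{2\delta}\,\bar E[\dist(x,S)^2]^{1-\delta}+C\,2^{-t}\sigma^2.
\]
\end{theorem}

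Suppose that $\omega_{R,p}(\mu)=O(R^{-\alpha})$. Taking $t$ proportional to $\log k$ gives the error $O(k^{-p\alpha+\delta'})$ with $O(\log k)$ candidates, for every $\delta'>0$. The decoder takes its values in a space of dimension at most $J\binom{k+p}{p}$. Hence, if also $d_n(\mu)\ge cn^{-\alpha}$, the exponent $p\alpha$ cannot be exceeded with $O(\log k)$ candidates. The proof is in Appendix C.

\section{Applications}
The rates in this section are consequences of the theorems; no numerical experiments are involved.

\subsection{Advected square wave}
Let $H=L^2(\R/2\pi\mathbb Z)$ with the normalised measure, and let $g=\operatorname{sign}\sin$. The periodic trajectory $X(t)=g(\cdot-t)$ solves the advection equation. Let $\mu$ be its time average and $B$ its range.

The second-moment operator of $\mu$ is diagonal in the Fourier basis, with eigenvalues $4/(\pi^2j^2)$ for odd $j\in\mathbb Z$. Therefore $d_n(\mu)\asymp n^{-1/2}$. Moreover, $\|X(t)-X(t')\|^2=\frac4\pi|t-t'|$ for $|t-t'|\le\pi$, so $R$ equispaced snapshots give $\omega_{R,p}(B)\le2R^{-1/2}$.

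Since $X(t+\pi)=-X(t)$, point 1 of Theorem \ref{thm:obs} applies. Quadratic models with affine encoders, and the QGPRODE reduction, cannot improve on the rate $k^{-1/2}$. By Theorem \ref{thm:main},
\begin{equation}\label{eq:rate}
ck^{-1}\le e_k(\mu)\le Ck^{-1}\sqrt{\log k}.
\end{equation}

\subsection{Burgers shock}
Consider $\partial_tu+\partial_y(u^2/2)=0$ for $y\in(0,1)$, with zero initial datum and inflow value $a$. Its entropy solution is $a\mathbf 1_{[0,\theta]}$ with $\theta=at/2$. Let $\mu$ be its law in $H=L^2(0,1)$ when $(a,t)$ is uniform on $[1,2]\times[0,1]$, and let $B$ be the support of $\mu$. The $R$ lines spanned by the functions $\mathbf 1_{[0,i/R]}$ give $\omega_{R,p}(B)\le2R^{-1/2}$.

The density of $(a,\theta)$ is at least $1$ on $[1,2]\times[0,\frac12]$. Hence $\mu\ge\frac12\mu'$, where under $\mu'$ the variables $a$ and $\theta$ are independent and uniform on these intervals. Under $\mu'$, the second-moment kernel of $\mathbf 1_{[0,\theta]}$ is $1-2\max(y,y')$ on $[0,\frac12]^2$. This is a reflected and rescaled Brownian covariance, with eigenvalues of order $j^{-2}$, so $d_n(\mu')\asymp n^{-1/2}$.

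Points 2 and 3 of Theorem \ref{thm:obs} apply to $\mu'$, and the resulting lower bounds pass to $\mu$. No polynomial decoder of fixed degree with an affine encoder improves on $k^{-1/2}$, whereas \eqref{eq:rate} holds again. Table \ref{tab:rates} summarises both examples.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Decoder & Encoder & Best root-mean-square error\\ \hline
Linear & linear & $\asymp k^{-1/2}$\\ \hline
Quadratic & affine & $\asymp k^{-1/2}$\\ \hline
Quadratic & affine, then sphere projection & $\ge ck^{-1/2}$\\ \hline
Degree $p$ (Burgers only) & affine & $\asymp k^{-1/2}$\\ \hline
SIQ & linear & between $ck^{-1}$ and $Ck^{-1}\sqrt{\log k}$\\ \hline
Rational selection, degree $p$ & linear & $\le Ck^{-p/2+\delta}$, with $O(\log k)$ candidates\\ \hline
Degree $p$ & unrestricted & $\asymp k^{-p/2}$\\ \hline
\end{tabular}
\caption{Square wave and Burgers shock. Constants may depend on $p$ and on $\delta>0$.}\label{tab:rates}
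\end{table}

\subsection{Attractors and smooth parametric families}
If an attractor $B$ satisfies Assumption \ref{ass:dim}, nets give $\omega_{R,p}(B)=O(R^{-1/d})$. Point 3 of Theorem \ref{thm:main} then gives the reconstruction error $O((\log k/k^2)^{1/d})$ uniformly on $B$, and hence at all times along every trajectory in $B$.

Next, let $\mu$ be supported on the image of a map $X:[0,1]^d\to H$. If $X$ is of class $C^\alpha$, piecewise Taylor approximation gives $\omega_{R,p}=O(R^{-\alpha/d})$, so that
\[
e_k(\mu)=O\big((\log k/k^2)^{\alpha/d}\big).
\]
If $X$ extends holomorphically to a complex neighbourhood of the cube, polynomials of degree $q$ approximate it within $Ce^{-cq}$, so that
\[
e_k(\mu)\le C\exp\big(-c\,(k^2/\log k)^{1/d}\big).
\]
In each case, the classical bound for $n$ linear modes holds with $n$ replaced by a multiple of $k^2/\log k$.

\section{Conclusion}
With an affine encoder, the square-root law for quadratic manifolds fails on elementary transport problems, and projecting the code onto a sphere does not restore it. Inverting three coordinates restores it up to a logarithm, for every data distribution with a finite second moment, relative to the width $\omega_{R,2}$. Rational selection models give the corresponding law in every degree, with an arbitrarily small loss in the exponent.

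We do not know whether the factor $\sqrt{\log R}$ in Theorem \ref{thm:main} or the loss $\delta$ in Theorem \ref{thm:p} can be removed. The matrix $A$ is a limit of minimisers of an explicit function, and we have not bounded the cost of computing it. The stability of learned latent dynamics coupled to these decoders also remains to be studied.

\appendix
\section{Theoretical analysis of polynomial models}
\subsection{Proof of the width bound}
\begin{proposition}[Flanders \cite{Fl}]\label{prop:fl}
Let $T_0$ have maximal rank in a linear space of maps between finite-dimensional real vector spaces. Then every $T$ in this space maps $\ker T_0$ into $\ran T_0$.
\end{proposition}
\begin{proof}
Let $T_0v_1,\dots,T_0v_r$ be a basis of $\ran T_0$. Suppose that $T_0v=0$ and $Tv\notin\ran T_0$. For small $\eta\ne0$, the vectors $(T_0+\eta T)v_i$ and $Tv=\eta^{-1}(T_0+\eta T)v$ are independent. This contradicts the maximality of the rank.
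\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
The lower bound holds because $D$ takes its values in the span of its $\binom{k+p}{p}$ coefficients. For the upper bound, $B$ has finite nets at every scale. It therefore suffices to show that every \emph{finite} set $S$ with $h_p(S)<n^p$ lies in the closure of the image of a polynomial map $\R^{pn}\to H$ of degree at most $p$. We may assume that $H=\spn S$.

Take linear forms $g_{j,i}$ on $H$, for $1\le j\le p$ and $1\le i\le n$, and put $z_j=(g_{j,i}(x))_{i\le n}\in\R^n$. Let $\mathcal P_0$ be the constants, and let $\mathcal P_j=\sum_{i\le n}\mathcal P_{j-1}g_{j,i}$. For $Y\subset S$, the dimension of the restriction of $\sum_{l\le i}\mathcal P_{j-1}g_{j,l}$ to $Y$ is the rank of a matrix that depends polynomially on the forms. There are finitely many triples $(Y,j,i)$, so a generic choice of forms maximises all these ranks at once. We fix such a choice.

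We construct sets $S=Y_p\supset\dots\supset Y_0$ with $\dim\mathcal P_j|_{Y_j}<n^j$. This holds for $j=p$ by hypothesis. Given $Y_j$ with $j\ge1$, put
\[
\mathcal W_i=\sum_{l\le i}\mathcal P_{j-1}g_{j,l}\Big|_{Y_j},\qquad 0\le i\le n.
\]
Since $\dim\mathcal W_n<n^j$, some $i$ satisfies $\dim(\mathcal W_i/\mathcal W_{i-1})<n^{j-1}$. For each linear form $g$, consider
\[
T_g:\mathcal P_{j-1}\to\R^{Y_j}/\mathcal W_{i-1},\qquad q\mapsto qg|_{Y_j}.
\]
By our choice of forms, $T_{g_{j,i}}$ has maximal rank among these maps. Its kernel $\mathcal K$ has codimension less than $n^{j-1}$. Proposition \ref{prop:fl} gives
\begin{equation}\label{eq:den}
qg|_{Y_j}\in\mathcal P_j|_{Y_j}\quad\text{for every }q\in\mathcal K\text{ and every linear form }g.
\end{equation}
Let $Y_{j-1}$ be the set of common zeros of $\mathcal K$ in $Y_j$. Then $\dim\mathcal P_{j-1}|_{Y_{j-1}}<n^{j-1}$, as required. At the last step this says that $Y_0$ is empty.

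At step $j$, choose $q_j\in\mathcal K$ with no zero on the finite set $Y_j\setminus Y_{j-1}$. Applying \eqref{eq:den} to the coordinates of $x$ gives a multilinear map $P_j$ with $q_j(x)\,x=P_j(z_1,\dots,z_j)$ on $Y_j$. Set
\[
D(\zeta_1,\dots,\zeta_p)=\sum_{j=1}^pP_j(\zeta_1,\dots,\zeta_j).
\]
If $x\in Y_1$, then $x=D(z_1/q_1(x),0,\dots,0)$. If $x\in Y_j\setminus Y_{j-1}$ with $j\ge2$, then
\[
D\Big(\eta z_1,z_2,\dots,z_{j-1},\frac{z_j}{\eta\,q_j(x)},0,\dots,0\Big)=x+O(\eta)\qquad\text{as }\eta\to0.\qedhere
\]
\end{proof}

\subsection{Proof of the obstructions}
\begin{proof}[Proof of Theorem \ref{thm:obs}]
Write $Fx=b+F_0x$ with $F_0$ linear. If $D$ is quadratic, write $D(z)=D_0+D_1z+D_2(z,z)$ with $D_2$ symmetric and bilinear. The space
\[
Y=\R D_0+\ran D_1+\ran D_2(b,\cdot)
\]
has dimension at most $2k+1$. Let $\pi$ be the orthogonal projection onto $Y^\perp$, and put $Q(x)=\pi D_2(F_0x,F_0x)$. For every real $w$,
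\begin{equation}\label{eq:mod}
\pi D(wFx)=w^2Q(x).
\end{equation}

\emph{Point 1.} Since $Q(-x)=Q(x)$, one of the two states $x'=\pm x$ satisfies $\langle\pi x',Q(x')\rangle\le0$. By \eqref{eq:mod}, the squared error at $x'$ is at least $\|\pi x\|^2$. Averaging and using the symmetry of $\mu$ gives the bound.

\emph{Point 2.} For fixed $\xi$, the function $g(a)=a\xi-D(b+aF_0\xi)$ is a polynomial of degree at most $p$. The orthonormal Legendre polynomials on $[1,2]$ have derivatives at $0$ that grow at most exponentially with the degree. Expanding $g$ in this basis gives
\[
\|g'(0)\|^2\le C^p\int_1^2\|g(a)\|^2\,da.
\]
On the other hand, $g'(0)=\xi-D'(b)F_0\xi$, and $\ran D'(b)$ is a fixed space of dimension at most $k$. We average over $\xi$ and use $\bar E[a^2]=7/3$.

\emph{Point 3.} Fix $\xi$ with $\pi\xi\ne0$. Put $q(a)=\|b+aF_0\xi\|^2$ and $\gamma=\langle Q(\xi),\pi\xi\rangle/\|\pi\xi\|^2$. By \eqref{eq:mod}, the squared error averaged over $a$ is at least
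\[
\|\pi\xi\|^2\int_1^2\Big(a-\frac{\gamma a^2}{q(a)}\Big)^2da.
\]
We claim that the integral has a positive infimum over all $\gamma\in\R$ and all nonzero polynomials $q$ of degree at most two that are nonnegative on $\R$. Otherwise there is a sequence with $\gamma_n>0$ and $q_n(a)/\gamma_n\to a$ for almost every $a\in[1,2]$. The degrees are bounded, so the convergence holds for every real $a$. This is impossible at $a=-1$. Averaging over $\xi$ completes the proof.
\end{proof}

\section{Theoretical analysis of the SIQ model}
The analysis has three steps. We first balance a space of matrices by a low-rank modification. We then show that a balanced space is preserved by a short Gaussian sketch. Finally, we estimate the error in \eqref{eq:root}.

In this appendix and the next, let $x_0$ be the orthogonal projection of $x$ onto $\spn S$. For every $\hat x\in\spn S$,
\[
\dist(x,S)^2=\|x-x_0\|^2+\dist(x_0,S)^2,\qquad \|x-\hat x\|^2=\|x-x_0\|^2+\|x_0-\hat x\|^2.
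\]
Also $\|x-x_0\|\le\|x\|$, and the projection preserves Assumption \ref{ass:dim}. We may therefore assume that $H=\spn S=\R^m$, with $m\le R$.

Matrix spaces carry the Frobenius inner product. The partial trace $\tau$ is the linear map that sends the operator $M\mapsto\langle N',M\rangle N$ to the matrix $NN'^\top$. It preserves positivity and the trace. For a matrix space $\cS$, we write $\tau(\cS)$ for the partial trace of the orthogonal projector onto $\cS$. Thus, for any orthonormal basis $(M_a)$ of $\cS$,
\[
\tau(\cS)=\sum_aM_aM_a^\top,\qquad\tr\tau(\cS)=\dim\cS.
\]

\subsection{Balancing and sketching}
\begin{proposition}\label{prop:bal}
Let $\cS$ be an $r$-dimensional space of real matrices, and let $\kappa>0$.
\begin{enumerate}
\item There is a symmetric matrix $0\preceq A\preceq I$ with $\rank(I-A)\le r/\kappa$ and $\tau(A\cS)\preceq\kappa I$.
\item If $\cS$ consists of symmetric matrices, the same statement holds with $A\cS A$ in place of $A\cS$.
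\end{enumerate}
\end{proposition}
\begin{proof}
Let $\nu=1$ in the first case and $\nu=2$ in the second. Fix a basis $M_1,\dots,M_r$ of $\cS$. For $0\prec P\preceq I$, put $A=P^{1/2}$, and put $N_a=AM_a$ or $N_a=AM_aA$, respectively. The Gram matrix $\Gamma(P)$ of the $N_a$ has entries $\tr(M_a^\top PM_b)$ or $\tr(M_aPM_bP)$. For $\lambda>0$, define
\[
\Phi_\lambda(P)=\frac1\nu\log\det(\lambda I+\Gamma(P))-\kappa\log\det P.
\]
This function is continuous and tends to $+\infty$ as $\det P\to0$. It therefore has a minimiser $P=A_\lambda^2$ on the set $0\prec P\preceq I$.

At this minimiser, define $T_\lambda c=\sum_ac_aN_a$ for $c\in\R^r$, and put
\[
\Pi_\lambda=T_\lambda(\lambda I+T_\lambda^*T_\lambda)^{-1}T_\lambda^*,\qquad\tau_\lambda=\tau(\Pi_\lambda).
\]
Then $0\preceq\Pi_\lambda\preceq I$ and $\tr\tau_\lambda\le r$. For symmetric $K$, let $P_t=A_\lambda(I+tK)A_\lambda$. The derivative of $\Gamma(P_t)_{ab}$ at $t=0$ is $\nu\tr(N_a^\top KN_b)$; in the second case this uses the symmetry of the $N_a$. Hence
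\begin{equation}\label{eq:der}
\frac{d}{dt}\Phi_\lambda(P_t)\Big|_{t=0}=\tr\big(K(\tau_\lambda-\kappa I)\big).
\end{equation}

If $K\preceq0$, then $P_t$ is admissible for small $t>0$, so \eqref{eq:der} is nonnegative. This proves $\tau_\lambda\preceq\kappa I$. The choice $K=P^{-1}-I\succeq0$ gives $P_t=P+t(I-P)$, which is also admissible. For this choice we obtain $\tr(K(\kappa I-\tau_\lambda))\le0$. Both factors are positive semidefinite, so their product vanishes. Therefore $\tau_\lambda=\kappa I$ on $\ran K=\ran(I-A_\lambda)$, and
\[
\kappa\rank(I-A_\lambda)\le\tr\tau_\lambda\le r.
\]

Now let $\lambda\to0$ along a sequence such that $A_\lambda\to A$ and $\Pi_\lambda\to\Pi$. The rank bound passes to the limit, and so does $\tau(\Pi)\preceq\kappa I$. Moreover $T_\lambda\to T$, where $\ran T$ is $A\cS$ or $A\cS A$. The singular value decomposition gives $\|(I-\Pi_\lambda)T_\lambda\|\le\sqrt\lambda/2$, so $\Pi T=T$. Since $\Pi\succeq0$, it dominates the orthogonal projector onto $\ran T$. Hence $\tau(\ran T)\preceq\kappa I$.
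\end{proof}

\begin{proposition}\label{prop:sk}
Let $\cS$ be an $r$-dimensional space of matrices with $m$ columns, and suppose that $\tau(\cS)\preceq\kappa I$. Let $G\in\R^{n\times m}$ have independent $N(0,1/n)$ entries. Then
\[
\|MG^\top\|_{\rm F}^2\ge\tfrac12\|M\|_{\rm F}^2\qquad\text{for all }M\in\cS,
\]
except with probability at most $r\exp\big(-n/(8(1+2\kappa))\big)$.
\end{proposition}
\begin{proof}
Let $(M_a)$ be an orthonormal basis of $\cS$, and let $g\in\R^m$ be a standard Gaussian vector. The matrix $Y_{ab}=\langle M_ag,M_bg\rangle$ is positive semidefinite, with $\EE Y=I$. Let $c$ be a unit vector and $M=\sum_ac_aM_a$. The inequality $\EE(g^\top Cg)^2\le(\tr C)^2+2\|C\|_{\rm F}^2$ gives
\[
\EE\|Yc\|^2=\sum_b\EE(g^\top M_b^\top Mg)^2\le1+2\tr(M^\top\tau(\cS)M)\le1+2\kappa=:v.
\]
For $\theta>0$ it follows that
\[
\EE e^{-\theta Y}\preceq I-\theta\,\EE Y+\tfrac12\theta^2\,\EE Y^2\preceq e^{-\theta+\theta^2v/2}I.
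\]
Let $Y_1,\dots,Y_n$ be the copies of $Y$ associated with the rows of $\sqrt n\,G$. As in \cite{AW}, repeated use of the Golden--Thompson inequality $\tr e^{U+U'}\le\tr(e^Ue^{U'})$ gives $\EE\tr e^{-\theta\sum_iY_i}\le re^{n(-\theta+\theta^2v/2)}$. By Markov's inequality,
\[
\mathbb P\Big(\lambda_{\min}\Big(\sum_iY_i\Big)\le\frac n2\Big)\le r\,e^{n(-\theta+\theta^2v)/2}.
\]
We take $\theta=1/(2v)$ and note that $\|MG^\top\|_{\rm F}^2=\frac1n\,c^\top(\sum_iY_i)c$.
\end{proof}

We also use two standard facts about a matrix $\Omega$ with independent $N(0,1)$ entries \cite[Propositions 10.1 and 10.3]{HMT}. First, if $\Omega$ has $n$ rows, then $\EE\|\Omega C\|\le\|C\|_{\rm F}+\sqrt n\,\|C\|$ for every fixed matrix $C$. Second, a function of $\Omega$ that is $\ell$-Lipschitz for the Frobenius norm exceeds its mean by more than $\ell t$ with probability at most $e^{-t^2/2}$.

\subsection{Proof of the error bound: mean square}
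\begin{proof}[Proof of Theorem \ref{thm:main}, points 1 and 2]
Let $n=\lceil18\sqrt{R\log(8R)}\,\rceil$, so that $3n+3\le60\sqrt{R\log(8R)}$. If $n\ge R$, we use all $m$ coordinates of $x$, preceded by three zeros, and a linear decoder. We may thus assume that $\kappa=R/n>1$.

Apply point 2 of Proposition \ref{prop:bal} to $\cS=\spn\{ss^\top:s\in S\}$. Put $\cS_A=A\cS A$ and $\tau_A=\tau(\cS_A)$. Then
\[
\rank(I-A)\le n,\qquad\tau_A\preceq\kappa I,\qquad\tr\tau_A\le R.
\]

\emph{Step 1: the two-sided sketch.} Let $G_1,G_2\in\R^{n\times m}$ have independent $N(0,1/n)$ entries. We claim that, with probability at least $1/2$,
\begin{equation}\label{eq:emb}
\|G_1MG_2^\top\|_{\rm F}\ge\tfrac12\|M\|_{\rm F}\qquad\text{for all }M\in\cS_A.
\end{equation}
By the choice of $n$,
\begin{equation}\label{eq:prob}
R\exp\Big(-\frac{n}{8(1+36\kappa)}\Big)\le R\exp\Big(-\frac{n^2}{296R}\Big)\le\frac18.
\end{equation}
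The elements of $\cS_A$ are symmetric. Proposition \ref{prop:sk} therefore gives $\|G_1M\|_{\rm F}^2\ge\frac12\|M\|_{\rm F}^2$ on $\cS_A$, except with probability $1/8$. The two Gaussian facts give $\|G_1\tau_A^{1/2}\|\le3\sqrt\kappa$, except with probability $e^{-n/2}\le1/4$.

Suppose that both bounds hold. Choose an orthonormal basis $(M_a)$ of $\cS_A$ for which the $G_1M_a$ are orthogonal. Then
\[
\tau(G_1\cS_A)=\sum_a\frac{G_1M_aM_a^\top G_1^\top}{\|G_1M_a\|_{\rm F}^2}\preceq2\,G_1\tau_AG_1^\top\preceq18\kappa I.
\]
Apply Proposition \ref{prop:sk} to $G_1\cS_A$ and $G_2$, conditionally on $G_1$. By \eqref{eq:prob}, it fails with probability at most $1/8$. This proves the claim.

\emph{Step 2: the model.} Condition $(G_1,G_2)$ on \eqref{eq:emb}. Let $\mathcal R:\R^{n\times n}\to\cS_A$ be the pseudoinverse of $M\mapsto G_1MG_2^\top$ on $\cS_A$. It is a left inverse of norm at most $2$. Take $G_0$ and $V$ as in Algorithm \ref{alg}, with $G_0$ independent of $(G_1,G_2)$. Put
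\[
y=Ax,\qquad u=G_0y,\qquad\hat M=\mathcal R\big((G_1y)(G_2y)^\top\big),
\]
and define
\begin{equation}\label{eq:dec}
\hat x=VV^\top x+(I-VV^\top)\,\hat M\,G_0^\top\frac{u}{\|u\|^2}.
\end{equation}
This has the form \eqref{eq:siq} in the code $Fx=(u,G_1y,G_2y,V^\top x)$, which has at most $3n+3$ coordinates.

Since $(I-VV^\top)(I-A)=0$, we have $x=VV^\top x+(I-VV^\top)y$. If $y=0$, then $\hat x=x$. Otherwise $u\ne0$ almost surely, and \eqref{eq:root} gives
\begin{equation}\label{eq:err}
\|\hat x-x\|\le\|(\hat M-yy^\top)\xi\|,\qquad\xi=G_0^\top u/\|u\|^2.
\end{equation}

\emph{Step 3: the error in $\hat M$.} Let $\Delta$ be the component of $yy^\top$ orthogonal to $\cS_A$. For $s\in S$, let $v$ be the orthogonal projection of $y$ onto $\R As$, and let $e=y-v$. Then $vv^\top\in\cS_A$ and $\|e\|\le\|y-As\|\le\|x-s\|$. Since $e\perp v$,
\[
\|\Delta\|_{\rm F}^2\le\|yy^\top-vv^\top\|_{\rm F}^2=2\|v\|^2\|e\|^2+\|e\|^4\le2\|y\|^2\|x-s\|^2.
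\]
Taking the infimum over $s$ gives
\begin{equation}\label{eq:Delta}
\|\Delta\|_{\rm F}^2\le2\|y\|^2\dist(x,S)^2.
\end{equation}
Next, $\hat M-yy^\top=\mathcal R(G_1\Delta G_2^\top)-\Delta$, and the two terms are orthogonal. Therefore
\begin{equation}\label{eq:Mhat}
\|\hat M-yy^\top\|_{\rm F}^2\le4\|G_1\Delta G_2^\top\|_{\rm F}^2+\|\Delta\|_{\rm F}^2.
\end{equation}
Before conditioning, $\EE\|G_1\Delta G_2^\top\|_{\rm F}^2=\|\Delta\|_{\rm F}^2$. Conditioning on \eqref{eq:emb} at most doubles this expectation, so
\begin{equation}\label{eq:EM}
\EE\|\hat M-yy^\top\|_{\rm F}^2\le9\|\Delta\|_{\rm F}^2\le18\|y\|^2\dist(x,S)^2.
\end{equation}

\emph{Step 4: the inversion.} The restriction of $G_0$ to $y^\perp$ is independent of $u$. Hence
\begin{equation}\label{eq:xi}
\xi=\frac{y}{\|y\|^2}+\frac{\gamma}{\|u\|},
\end{equation}
where $\gamma$ is a standard Gaussian vector in $y^\perp$, independent of $u$. The variable $\|u\|^2/\|y\|^2$ has the $\chi^2_3$ distribution, whose reciprocal has mean $1$. It follows that $\EE[\xi\xi^\top]=\|y\|^{-2}I$. Since $\xi$ is independent of $\hat M$, the bounds \eqref{eq:err} and \eqref{eq:EM} give
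\[
\EE\|\hat x-x\|^2\le\|y\|^{-2}\,\EE\|\hat M-yy^\top\|_{\rm F}^2\le18\dist(x,S)^2.
\]
This proves point 1.

By Fubini's theorem, some realisation has squared error at most $18\bar E[\dist(x,S)^2]$. Taking the infimum over $S$ gives the upper bound in point 2. The lower bound holds because \eqref{eq:siq} takes its values in a space of dimension at most $k+3k^2\le4k^2$.
\end{proof}

\subsection{Proof of the error bound: uniform and spherical versions}
\begin{proof}[Proof of Theorem \ref{thm:main}, point 3]
Let $J=\lceil C_2\log(R/\varepsilon)\rceil$, with $C_2$ chosen below. Repeat the construction with $n=\max(J,\lceil18\sqrt{R\log(8R)}\,\rceil)$; again we may assume that $n<R$. This time we do not condition on \eqref{eq:emb}, and $G_0\in\R^{J\times m}$ has $N(0,1/J)$ entries. In \eqref{eq:dec} we replace $\|u\|^2$ by $\|u\|^2+\varepsilon^2$. Formula \eqref{eq:xi} becomes $\xi=y/\|y\|^2+\gamma/(\sqrt J\|u\|)$.

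States with $y=0$ are recovered exactly. Fix $x\in B$ with $y\ne0$. By Gaussian concentration and the lower tail bound for $\chi^2_J$, the inequalities
\[
\|G_1\Delta G_2^\top\|_{\rm F}\le4\|\Delta\|_{\rm F},\qquad
\|(\hat M-yy^\top)\gamma\|\le2\sqrt J\,\|\hat M-yy^\top\|_{\rm F},\qquad
\|u\|\ge\tfrac12\|y\|
\]
hold except with probability $4e^{-cJ}$, where $c>0$ is absolute. Suppose that they hold together with \eqref{eq:emb}. Then \eqref{eq:Delta} and \eqref{eq:Mhat} give $\|\hat M-yy^\top\|_{\rm F}\le12\|y\|\varepsilon$, and so $\|(\hat M-yy^\top)\xi\|\le60\varepsilon$. The modified denominator adds an error of at most
\[
\frac{\varepsilon^2\|y\|}{\|u\|^2+\varepsilon^2}\le\frac{\varepsilon\|y\|}{2\|u\|}\le\varepsilon.
\]

Each $\|G_i\|_{\rm F}^2$ has mean $m\le R$, so all three are at most $12R$ with probability at least $3/4$. If \eqref{eq:emb} holds as well, the map $x\mapsto\hat x$ is $CR^2/\varepsilon^2$-Lipschitz on the unit ball. Take a net of $B$ of radius $\varepsilon^3/R^2$, and choose $C_2$ so that
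\[
4e^{-cJ}(C_0R^2/\varepsilon^3)^d<\tfrac14.
\]
With positive probability, all these events hold, at every point of the net. The error is then at most $61\varepsilon$ on the net and at most $C\varepsilon$ on $B$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sphere}]
For large $R$, let $S$ be a net of $B$ with at most $R$ points and radius $C_0R^{-1/d}$. Theorem \ref{thm:main} gives a SIQ model with code $z\in\R^{k_0}$, where $k_0\le60\sqrt{R\log(8R)}$, and error at most $\sqrt{18}\,C_0R^{-1/d}$.

Let $u=(z_1,z_2,z_3)$, and replace $\|u\|^2$ by $\|u\|^2+\eta^2$ in \eqref{eq:siq}. The new output is a convex combination of $D(z)$ and $W_0z$, and it tends to $D(z)$ as $\eta\to0$. By dominated convergence, its error is at most $5C_0R^{-1/d}$ for some $\eta>0$.

A compact subset of a Banach space with upper box dimension at most $d$ is mapped injectively into $\R^{N}$ by some bounded linear map whenever $N>2d$ \cite{HK}. Let $F_*$ be such a map for the original set $B$, with $N=\lfloor2d\rfloor+1$. Define
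\[
\zeta=\Big(z,\ \frac{u}{\|u\|^2+\eta^2}\otimes z,\ F_*x\Big),\qquad
Z=\Big(\frac\zeta\Lambda,\ \sqrt{1-\|\zeta\|^2/\Lambda^2}\Big),
\]
where $\Lambda>\sup_B\|\zeta\|$. Then $Z$ is injective on $B$, with values in $\mathbb S^{4k_0+N}$. The modified output is the sum of a linear and a quadratic form in $Z$. We take $R$ to be a small multiple of $k^2/\log k$ and pad $Z$ with zeros.
\end{proof}

\section{Theoretical analysis of the models of higher degree}
The proof of Theorem \ref{thm:p} is a stable version of the proof of Theorem \ref{thm:width}. We build a chain of encoders of increasing length. The error of a candidate at one level is bounded by the ratio of two consecutive terms of a sequence. The product of these ratios telescopes, so one of them is small.

\subsection{A leave-one-out bound}
\begin{proposition}\label{prop:loo}
Let $v_0,\dots,v_T$ be vectors in a Euclidean space, and let $U$ be a subspace of dimension $r$. At most $2r$ indices $i$ satisfy
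\[
\dist\big(v_i,\spn\{v_l:l\ne i\}\big)>2\dist(v_i,U).
\]
In particular, if the $v_i$ are independent and identically distributed, the index $0$ satisfies this inequality with probability at most $2r/(T+1)$.
\end{proposition}
\begin{proof}
Suppose that $b$ indices satisfy the inequality. Rescale the corresponding vectors so that each left-hand side equals $1$, and let them be the columns of $X$. Let the columns of $\Psi$ be their components orthogonal to the spans of the other vectors. Then $\Psi^\top X=I_b$ and $\|\Psi\|_{\rm F}=\sqrt b$.

Write $X=X_U+X_\perp$, where the columns of $X_U$ lie in $U$ and those of $X_\perp$ lie in $U^\perp$. Then $\|X_\perp\|_{\rm F}\le\sqrt b/2$. If $Q$ is the orthogonal projector onto $\ker X_U$, we obtain
\[
b-r\le\tr Q=\tr(\Psi^\top X_\perp Q)\le\|\Psi\|_{\rm F}\|X_\perp\|_{\rm F}\le b/2.
\]
The last statement follows by exchangeability.
\end{proof}

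\subsection{Recovering half of the data}
From now on, constants depend only on $p$ and $\delta$. We replace $S$ by the closure of $\R S$, which preserves $h_p(S)$ and does not increase distances to $S$. Then $\dist(x,S)\le\|x\|$, and we fix a Borel choice $s(x)$ of a nearest point of $S$.

\begin{proposition}\label{prop:half}
Let $\nu$ be a Borel probability measure on $\R^m$. There are a linear encoder of dimension at most $CR^{1/p}\log^C(8R)$ and at most $C$ rational functions of its output, with numerators of degree at most $p$ and denominators of degree at most $p-1$, with the following property. For all $x$ in a set of $\nu$-measure at least $1/2$, one of these candidates lies within $C\|x\|^\delta\dist(x,S)^{1-\delta}$ of $x$.
\end{proposition}
\begin{proof}
\emph{Step 1: parameters.} Put $L=\lceil(p-1)/\delta\rceil$ and $\eta=1/(20pL)$. For an integer $n$, set
\[
\kappa=\frac{n}{C_3\log(2n)},\qquad\Theta=\frac{4(L+2)^pn}{\kappa\eta},\qquad\rho_\ell=\tfrac12\Theta^{-\ell}\quad(0\le\ell\le L).
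\]
Choose $C_3\ge2$ so that $2n^pe^{-n/(40\kappa)}\le\eta$ for all $n\ge1$. Since $\Theta=C\log(2n)$, we can choose $n\le CR^{1/p}\log^C(8R)$ such that $\kappa\ge1$ and $R\le\rho_Ln^p$.

Let $G_0,\dots,G_L\in\R^{n\times m}$ have independent $N(0,1/n)$ entries, and put $F_\ell x=(G_0x,\dots,G_\ell x)$. The encoder is $F_L$. Tensors are regarded as column vectors, and $z^{\otimes0}=1$.

\emph{Step 2: candidates.} For each $0\le\ell<L$ and $0\le j<p$, draw a separate independent sample $x_1,\dots,x_T$ from $\nu$, of size $T=\lfloor\kappa\rho_\ell n^j\rfloor\le n^p$. Put
\[
\cS_{\ell,j}=\spn\{(F_\ell x_i)^{\otimes j}x_i^\top:1\le i\le T\}.
\]
Let $A_{\ell,j}$ be given by point 1 of Proposition \ref{prop:bal} for this space and this $\kappa$. The conclusion of that proposition is a semialgebraic condition, so $A_{\ell,j}$ can be chosen as a Borel function of $F_\ell$ and the sample. Put
\[
U_{\ell,j}=\ran(I-A_{\ell,j}),\qquad\beta_{\ell,j}(x)=A_{\ell,j}(F_\ell x)^{\otimes j},
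\]
and set $U_{L,j}=\{0\}$ for $j<p$. Since $A_{\ell,j}$ is symmetric and equals the identity on $U_{\ell,j}^\perp$,
\begin{equation}\label{eq:beta}
\dim U_{\ell,j}\le\rho_\ell n^j,\qquad\|\beta_{\ell,j}(x)\|\ge\dist\big((F_\ell x)^{\otimes j},U_{\ell,j}\big).
\end{equation}
In particular, $U_{\ell,0}=\{0\}$.

Let $\mathcal R_{\ell,j}$ be the pseudoinverse of $M\mapsto MG_{\ell+1}^\top$ on $A_{\ell,j}\cS_{\ell,j}$, and let $\xi_{\ell,j}$ be an independent standard Gaussian vector. Define
\[
\hat M_{\ell,j}=\mathcal R_{\ell,j}\big(\beta_{\ell,j}(x)(G_{\ell+1}x)^\top\big),\qquad
\hat x_{\ell,j}=\frac{\hat M_{\ell,j}^\top\,\xi_{\ell,j}}{\beta_{\ell,j}(x)^\top\xi_{\ell,j}}.
\]
As functions of $F_Lx$, the numerator has degree $j+1$ and the denominator has degree $j$.

For the analysis, we also define a space $U_{\ell,p}$ of tensors of order $p$, for $1\le\ell\le L$. For each proper subset $I$ of $\{1,\dots,p\}$, take the tensor product of $U_{\ell,|I|}$, placed in the positions $I$, with $\R^{(\ell+1)n}$ in each other position. Let $U_{\ell,p}$ be the sum of these spaces and of $\spn\{(F_\ell s)^{\otimes p}:s\in S\}$. Then
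\begin{equation}\label{eq:Up}
\dim U_{\ell,p}\le R+\sum_{j<p}\binom pj\rho_\ell n^j\big((L+1)n\big)^{p-j}\le2(L+2)^p\rho_\ell n^p.
\end{equation}
Write $\theta_{\ell,j}=\dist((F_\ell x)^{\otimes j},U_{\ell,j})$ and $e=x-s(x)$. Expanding $(F_\ell x-F_\ell e)^{\otimes p}\in U_{\ell,p}$ gives
\begin{equation}\label{eq:taylor}
\theta_{\ell,p}\le\sum_{j<p}\binom pj\|F_\ell e\|^{p-j}\,\theta_{\ell,j}.
\end{equation}

\emph{Step 3: the error of one candidate.} Draw $x$ from $\nu$, independently of everything else. Fix $(\ell,j)$ and drop these indices. Put $G=G_{\ell+1}$, and let $\Delta$ be the component of $\beta x^\top$ orthogonal to $A\cS$. Each of the following statements fails with probability at most $\eta$:
\begin{enumerate}
\item[(a)] $\|MG^\top\|_{\rm F}^2\ge\frac12\|M\|_{\rm F}^2$ for all $M\in A\cS+\R\beta x^\top$;
\item[(b)] $\dist\big((F_{\ell+1}x)^{\otimes(j+1)},\ \spn\{(F_{\ell+1}x_i)^{\otimes(j+1)}:i\le T\}\big)\le2\theta_{\ell+1,j+1}$;
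\item[(c)] $\|\Delta G^\top\|_{\rm F}^2\le\|\Delta\|_{\rm F}^2/\eta$;
\item[(d)] $\|(\hat M-\beta x^\top)^\top\xi\|^2\le\|\hat M-\beta x^\top\|_{\rm F}^2/\eta$;
\item[(e)] $|\beta^\top\xi|\ge\eta\|\beta\|$.
\end{enumerate}
The space in (a) is independent of $G$. It has dimension at most $2n^p$ and partial trace at most $(\kappa+1)I$. Since $8(3+2\kappa)\le40\kappa$, Proposition \ref{prop:sk} and the choice of $C_3$ give the bound for (a).

For (b), condition on all the matrices $G_i$ and on the samples of level $\ell+1$. This fixes $U_{\ell+1,j+1}$ and leaves $x,x_1,\dots,x_T$ independent with law $\nu$. By Proposition \ref{prop:loo}, \eqref{eq:beta} and \eqref{eq:Up}, the failure probability is at most
\[
\frac{4(L+2)^p\rho_{\ell+1}n^{j+1}}{\kappa\rho_\ell n^j}=\eta.
\]
The bounds for (c) and (d) follow from Markov's inequality, and the bound for (e) follows from the boundedness of the Gaussian density.

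Suppose that (a)--(e) hold. For real numbers $c_i$, put
\[
N=(F_\ell x)^{\otimes j}x^\top-\sum_ic_i(F_\ell x_i)^{\otimes j}x_i^\top.
\]
By (a) and $\|A\|\le1$,
\[
\|\Delta\|_{\rm F}\le\|AN\|_{\rm F}\le\sqrt2\,\|ANG^\top\|_{\rm F}\le\sqrt2\,\|NG^\top\|_{\rm F}.
\]
The matrix $NG^\top$ is a subarray of $(F_{\ell+1}x)^{\otimes(j+1)}-\sum_ic_i(F_{\ell+1}x_i)^{\otimes(j+1)}$. Minimising over the $c_i$ and using (b) gives $\|\Delta\|_{\rm F}\le2\sqrt2\,\theta_{\ell+1,j+1}$.

By (a), $\mathcal R$ is a left inverse of norm at most $\sqrt2$, so $\hat M-\beta x^\top=\mathcal R(\Delta G^\top)-\Delta$. If $\beta\ne0$, then $\hat x-x=(\hat M-\beta x^\top)^\top\xi/(\beta^\top\xi)$. Statements (c)--(e) and \eqref{eq:beta} therefore give
\begin{equation}\label{eq:cand}
\|\hat x_{\ell,j}-x\|\le C\,\frac{\theta_{\ell+1,j+1}}{\theta_{\ell,j}}\qquad\text{whenever }\theta_{\ell,j}>0.
\end{equation}

\emph{Step 4: telescoping.} By Markov's inequality, each of the bounds $\|F_Lx\|\le C\|x\|$ and $\|F_Le\|\le C\|e\|$ fails with probability at most $\eta$. Hence these bounds, and \eqref{eq:cand} for all $(\ell,j)$, hold with probability at least $1-(5pL+2)\eta\ge1/2$. We work on this event. If $x=0$, every candidate is exact, so let $x\ne0$.

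Take any $\varepsilon>0$ with $\dist(x,S)\le\varepsilon\le\|x\|$, and put
\[
\Lambda_\ell=\max_{0\le j<p}\varepsilon^{-j}\theta_{\ell,j}.
\]
Since $\theta_{\ell,0}=1$, every $\Lambda_\ell$ is at least $1$. Also $\Lambda_L\le C(\|x\|/\varepsilon)^{p-1}$. Consequently, some $\ell<L$ satisfies
\[
\frac{\Lambda_{\ell+1}}{\Lambda_\ell}\le C\Big(\frac{\|x\|}{\varepsilon}\Big)^{(p-1)/L}\le C\Big(\frac{\|x\|}{\varepsilon}\Big)^{\delta}.
\]
For this $\ell$, choose $j<p$ with $\theta_{\ell,j}=\varepsilon^j\Lambda_\ell$. We have $\theta_{\ell+1,j+1}\le C\varepsilon^{j+1}\Lambda_{\ell+1}$. This follows from the definition of $\Lambda_{\ell+1}$ if $j+1<p$, and from \eqref{eq:taylor} if $j+1=p$. By \eqref{eq:cand},
\[
\min_{\ell,j}\|\hat x_{\ell,j}-x\|\le C\|x\|^\delta\varepsilon^{1-\delta}.
\]
Neither the candidates nor the event depend on $\varepsilon$, so we may let $\varepsilon$ decrease to $\dist(x,S)$. By Fubini's theorem, some realisation of the encoder and the candidates satisfies the resulting bound on a set of $\nu$-measure at least $1/2$.
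\end{proof}

\subsection{Proof of the error bound}
\begin{proof}[Proof of Theorem \ref{thm:p}]
Let $B_0=\R^m$. For $i=1,\dots,t$, apply Proposition \ref{prop:half} to the probability measure proportional to $\|x\|^2\mathbf 1_{B_{i-1}}\,d\mu$, stopping if this measure is zero. Let $B_i$ be the subset of $B_{i-1}$ on which the new candidates fail to meet the bound. The last of these sets carries at most a fraction $2^{-t}$ of the second moment.

Let $F'$ be the concatenation of the encoders. Collect all the candidates and add the candidate $0$. This gives $J\le Ct$ candidates. By H\"older's inequality,
\begin{equation}\label{eq:best}
\bar E\Big[\min_j\|x-\hat x_j\|^2\Big]\le C\sigma^{2\delta}\,\bar E[\dist(x,S)^2]^{1-\delta}+2^{-t}\sigma^2.
\end{equation}

It remains to select a candidate. Put $q=\lceil\log_2J\rceil+2$, and let $F''\in\R^{4q\times m}$ have independent $N(0,1)$ entries. Fix $x$. If some candidate is exact, the selected one is exact almost surely. Otherwise each variable
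\[
\chi_j=\|F''(x-\hat x_j)\|^2/\|x-\hat x_j\|^2
\]
has the $\chi^2_{4q}$ distribution. If $b$ is the index of a best candidate, the selection rule gives
\[
\|x-D(Fx)\|^2\le\|x-\hat x_b\|^2\;\chi_b\,\max_j\chi_j^{-1}.
\]
We have $\EE\chi_b^2=4q(4q+2)\le32q^2$ and $\EE\chi_j^{-q}=\prod_{i=1}^q(4q-2i)^{-1}\le(2q)^{-q}$. Hence
\[
\EE\max_j\chi_j^{-2}\le\big(J(2q)^{-q}\big)^{2/q}\le q^{-2}.
\]
The Cauchy--Schwarz inequality now gives $\EE\|x-D(Fx)\|^2\le6\min_j\|x-\hat x_j\|^2$. We average over $\mu$, apply \eqref{eq:best}, and fix a realisation of $F''$ that attains the resulting bound. The latent dimension is at most $Ct\,R^{1/p}\log^C(8R)+4q$, and $q\le Ct$.
\end{proof}

\end{document}
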